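# A Degree Threshold for Polynomial Policies in Capacitated Stochastic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the degree of a polynomial disturbance-feedback policy must grow with the horizon $T$ when the objective is expected cost and the inputs obey hard bounds. The setting is a fixed controllable, Lyapunov stable linear system with inputs in a polytope around the origin, no state constraints, bounded i.i.d. centered disturbances, and a coercive, convex, piecewise affine cost. For every $\varepsilon>0$ and all large $T$, the semidefinite hierarchy of Bertsimas, Iancu and Parrilo is within a factor $1+\varepsilon$ of optimal at degree $O(\sqrt{\log\log T/\log\log\log T})$. If the system has an integrator that the disturbance can overpower, as in capacitated inventory control, this order is necessary for any constant factor, with or without sums-of-squares certificates. In that case the approximation ratio at a large fixed degree $d$ grows as $T^{d^{-\Theta(d^2)}}$.**

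***Index Terms*—Bounded inputs, decision rules, inventory control, stochastic programming, sums of squares.**

## I. Introduction

Decision rules make a multistage problem finite-dimensional by prescribing how actions may depend on past uncertainty [2], [3]. Their usefulness over long horizons depends on whether the loss caused by this restriction stays bounded as stages are added.

We study this question for the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,\qquad u_k\in\mathcal U, \tag{1}$$

with state $x_k\in\mathbb R^n$, random disturbances $w_k$, and objective $\sum_{k=0}^{T-1}\mathbb E\,h(x_k,u_k)$.

Bertsimas, Iancu and Parrilo [1] take $u_k$ to be a polynomial of degree $d$ in past disturbances and compute it by semidefinite programming (SDP), using sums of squares (SOS). Their inventory experiments, which use a worst-case objective, show small gaps at degree three and little dependence on the horizon. They propose the same hierarchy for expected costs in [1, Sec. III-C], without analyzing it.

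Other work supplies instance-by-instance bounds on the loss, through duality, for affine rules [4] and polynomial rules [5]. Related policy classes include sums of nonlinear functions of single disturbances [6] and of a few consecutive disturbances [7]. For scalar systems with input bounds and a worst-case objective, affine policies are optimal [8]. For the stochastic systems considered here, saturated state feedback keeps the state bounded in mean square [9], [10]. To our knowledge, it has not been determined whether a fixed degree can do the same, or what degree is required otherwise.

Our contributions are as follows. The assumptions are stated in Section II.

- For Lyapunov stable systems with input constraints, the SDP of [1] is near-optimal at a degree of order
$$d_T=\sqrt{\frac{\log\log T}{\log\log\log T}}.$$
Its size at that degree is $T^{O(d_T)}$.
- When the disturbance can overpower an integrator, a degree of order $d_T$ is necessary for any constant approximation ratio. Thus, in the same capacitated inventory model, degree one is exact for worst-case cost, while no fixed degree has a bounded ratio for expected cost.
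- The lower bound covers every policy that is a sum of functions of at most $d$ disturbances each, including those of [6] and [7].

Both bounds reflect one mechanism. A bounded policy of degree $d$ can respond on about $d^2$ time scales, and each scale can be the previous one raised to a power $d^{\Theta(1)}$.

Several tools are borrowed. Bounding block sensitivity by Markov's inequality is due to Nisan and Szegedy [11]. Truncating a likelihood ratio to low degree is standard in statistics [12]. The reduction of (1) to a random walk follows [9].

Section II states the results. Section III constructs a multiscale policy and its certificate. Section IV proves the lower bound, Section V proves near-optimality, and Section VI concludes. Two auxiliary proofs are in the Appendix.

### Notation

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Inputs are measured in the maximum norm, and states in a norm with $|Ax|\le|x|$, which exists under Assumption A1 below. Positive constants $c,C$ may change from line to line and never depend on $T$ or $d$. We use three classical facts.

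1. *Markov's inequality* [13]. A polynomial of degree $d$ whose values on an interval of length $b$ range over a length at most $\beta$ has derivative at most $\beta d^2/b$ in absolute value there.
2. *The Markov–Lukács theorem* [14]. A polynomial $f\ge0$ on $[a,b]$ equals $\sigma_0+(y-a)\sigma_1+(b-y)\sigma_2$, with SOS polynomials $\sigma_i$ of degree at most $\deg f+1$.
3. *Rio's inequality* [15]. For independent centered $Y_i$ and $p\ge2$, we have $\|\sum Y_i\|_p^2\le(p-1)\sum\|Y_i\|_p^2$.

## II. Problem Description

The following assumptions hold throughout.

**A1.** The powers of $A$ are bounded, $(A,B)$ is controllable, and $\mathcal U$ is a polytope with $0$ in its interior.

**A2.** The $w_k$ are i.i.d., centered, and not almost surely zero. They lie in a compact set $\mathcal W=\{w:g_j(w)\ge0,\ j\in\mathcal J\}$ whose polynomial description is Archimedean, such as a polytope or an ellipsoid.

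**A3.** The cost $h$ is a maximum of finitely many affine functions, and $h(x,u)\ge c|x|$ for $u\in\mathcal U$.

The lower bounds need one more assumption.

**A4.** There is a vector $\ell$ with $\ell^\top A=\ell^\top$ and
$$\mathbb P\Big(\ell^\top w_0+\min_{u\in\mathcal U}\ell^\top Bu>0\Big)>0 .$$

*Example 1:* A retailer orders $o_k\in[0,U]$ and faces bounded i.i.d. demands $D_k\ge0$ with mean $\mu<U$ and $\mathbb P(D_k>U)>0$. Unmet demand is backlogged. The unit holding and backlog costs are positive, and the unit ordering cost is nonnegative. With $u_k=o_k-\mu$, $w_k=\mu-D_k$ and $\ell=-1$, Assumptions A1–A4 hold. This is the single-echelon model of [1, Sec. V-A] without its cumulative constraints. If demand never exceeded $U$, the affine policy $o_k=D_{k-1}$ would keep the inventory bounded, so A4 cannot be dropped.

Let $Q_D$ be the cone of polynomials $\sigma_0+\sum_{k,j}\sigma_{kj}\,g_j(w_k)$, where the multipliers are SOS and every term has degree at most $D$. By Putinar's theorem [16], a polynomial that is strictly positive on $\mathcal W^k$ lies in some $Q_D$. Superfluous variables can be removed from a certificate by fixing them at a point of $\mathcal W$.

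We compare three optimal values.

- $J^\star(T)$ is the infimum over all nonanticipative policies that are feasible almost surely.
- $J_d(T)$ is the infimum over those that are polynomials of degree at most $d$.
- $J_d^{\rm sos}(T)$ is the value of the SDP of [1]. It minimizes $\sum_k\mathbb E\tilde h_k$ over polynomials $u_k,\tilde h_k$ of degree at most $d$ in $w_0,\dots,w_{k-1}$. The slack of $u_k$ in each facet of $\mathcal U$ must lie in $Q_d$, as must $\tilde h_k$ minus each affine piece of $h(x_k,u_k)$.

The truncation convention in [1] differs by a bounded shift of $d$, which affects none of our statements. Since $\mathbb E|x_{k+1}|\ge\inf_y\mathbb E|y+w_0|>0$, we have

$$cT\le J^\star(T)\le J_d(T)\le J_d^{\rm sos}(T)\qquad(T\ge2). \tag{2}$$

**Theorem 1:** There are constants $c,C,d_0$, depending only on the problem data, such that for all $T\ge2$:

(a) $J_d^{\rm sos}(T)\le C\,T^{d^{-cd^2}}J^\star(T)$ for all $d\ge d_0$;

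(b) under A4, $J_d(T)\ge c\,T^{d^{-Cd^2}}J^\star(T)$ for all $d\ge2$.

**Theorem 2:**

(a) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $J_d^{\rm sos}(T)\le(1+\varepsilon)J^\star(T)$ for all sufficiently large $T$ and all $d\ge C_\varepsilon d_T$.

(b) Under A4, there is $c>0$ such that $J_d(T)\ge e^{\sqrt{\log T}}J^\star(T)$ for all sufficiently large $T$ and all $d\le c\,d_T$.

Under A1–A4, therefore, the least degree that attains any prescribed ratio greater than one is $\Theta(d_T)$, both for $J_d$ and for $J_d^{\rm sos}$.

## III. A Multiscale Policy and Its Sums-of-Squares Certificate

### A. The Scalar Problem

In this section and in Section V, $d$ is a large integer parameter. We write $p\preceq q$ if $q-p\in Q_D$ with $D=O(d)$. The implied constant may depend on fixed data, such as $\kappa$ and $D_0$ below, but not on $T$. We use two rules.

**R1.** Such inequalities can be chained, added in any number, and multiplied by SOS polynomials of degree $O(d)$.

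**R2.** If $y$ has bounded degree, $a\preceq y\preceq b$, and $f$ is a univariate polynomial of degree $O(d)$ that is nonnegative on $[a,b]$, then $0\preceq f(y)$.

Rule R2 follows from the Markov–Lukács theorem. Multiplications and substitutions will be nested only a bounded number of times. Put

$$j=\lfloor\sqrt d\rfloor,\qquad K=d^2,\qquad \alpha=j^{-K}.$$

**Proposition 1:** Let $r_0,r_1,\dots$ be independent centered polynomials in the disturbances, with $1\pm r_t\in Q_{D_0}$ and $\|r_t\|_{12}\le\sigma\le1$. Let $0<\kappa\le1$, $d\ge d_0(\kappa)$ and $T\ge2$. There are polynomials $v_t$ in $r_0,\dots,r_{t-1}$, of degree $O(d)$, such that for all $t\le T$,

$$\pm v_t\preceq\kappa,\qquad \Big\|\sum_{i<t}(r_i-v_i)\Big\|_2\le C\kappa^{-2}\sigma T^{\alpha},$$

where $C$ is an absolute constant.

The proof occupies Sections III-B to III-D. We regard $r_t$ as a charge and $v_t$ as a payment whose rate is limited. Whatever is left unpaid on one time scale is passed to the next.

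### B. Short Time Scales

For odd $\lambda$, the function $\varphi_\lambda(a)=\sin(\lambda\arcsin a)/\lambda$ is a polynomial of degree $\lambda$. On $[-1,1]$ it satisfies

$$|\varphi_\lambda(a)|\le\min\{|a|,1/\lambda\},\qquad |a-\varphi_\lambda(a)|\le\lambda^2|a|^3,\qquad |a-\varphi_\lambda(a)|\le2\lambda a^2. \tag{3}$$

Indeed, for $a=\sin\theta$ with $0\le\theta\le\pi/2$, we have $|\sin\lambda\theta|\le\lambda a$ and $0\le a-\varphi_\lambda(a)\le\lambda^2\theta^3/6\le\lambda^2a^3$. The last bound in (3) follows by taking the geometric mean of $2|a|$ and $\lambda^2|a|^3$.

Let $\lambda$ be the least odd integer at least $54/\kappa$, and choose $L=2^\nu\in[d^8,2d^8)$. For $i<\nu$, let $\lambda_i$ be the least odd integer at least $\lambda2^{i/8}$, and put $\lambda_\nu=\lambda$. All these integers are $O(d)$.

For a dyadic block of times $I$ of length $2^i\le L$, let $a(I)$ be the average of $r_t$ over $I$, and set

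$$F(I)=|I|\,\varphi_{\lambda_i}(a(I)),\qquad e(I)=|I|\,a(I)-F(I).$$

By (3) and Rio's inequality,

$$\|e(I)\|_4\le C\lambda_i^2\sigma2^{-i/2}\le C\lambda^2\sigma2^{-i/4}. \tag{4}$$

The payment for $I$ is $F(I)-F(I')-F(I'')$, where $I',I''$ are its halves. For $i=0$ it is $F(I)$. It is made in equal installments during the next block of the same length. Let $v^{(1)}_t$ be the total paid in period $t$. By (3) and R2,

$$\pm v^{(1)}_t\preceq2\sum_{i\le\nu}\lambda_i^{-1}\le 27/\lambda\le\kappa/2. \tag{5}$$

Write $\hat I_b=[bL,(b+1)L)$ and fix $t$. The payments for all blocks contained in $[0,t)$ telescope to the sum of $F(I)$ over the maximal such blocks. These are the $\hat I_b$ with $b<\lfloor t/L\rfloor$ and at most one block of each smaller length.

For each length, at most one payment is still outstanding, in whole or in part. It equals $e(I')+e(I'')-e(I)$ if $i\ge1$, and has $L^2$ norm at most $\sigma$ if $i=0$. Summing (4) over $i$ gives

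$$\Big\|\sum_{i<t}(r_i-v_i^{(1)})-\sum_{b<\lfloor t/L\rfloor}e(\hat I_b)\Big\|_2\le C\lambda^2\sigma. \tag{6}$$

It remains to pay the amounts $e(\hat I_b)$. Put $\rho_b=e(\hat I_b)/(2\lambda L)$ and $z_b=a(\hat I_b)^2$. The $z_b$ are independent squares. From (3), (4), R2 and Rio's inequality,

$$\pm\rho_b\preceq z_b\preceq1,\qquad \|z_b\|_p\le 2p/L\quad(p\ge1),\qquad \|\rho_b\|_4\le\eta:=C\lambda\sigma L^{-3/2}. \tag{7}$$

### C. Long Time Scales

Payments on long scales are multiplied by polynomial gates. A gate is very close to one under typical loads and small under heavy loads.

**Lemma 1:** Let $\Lambda,K\ge1$, and let $j\ge1$ be an integer. There is a polynomial $\Pi$ of degree at most $4\sqrt{\Lambda K}$ with
$$0.9\le(1+\Lambda y)\Pi(y)\le1.1\quad\text{on }[0,K].$$
For any center $\bar y\in[0,1/(2\Lambda)]$, the gate $G(y)=1-(1-\Pi(y)/\Pi(\bar y))^{2j}$ satisfies, on $[0,K]$,
$$0\le G(y)\le\min\Big\{1,\frac{4j}{1+\Lambda y}\Big\},\qquad 1-G(y)\le(32\Lambda|y-\bar y|)^{2j}.$$

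*Proof:* See Appendix A. ∎

Let $N_1=m=\lfloor T^\alpha\rfloor+1$ and $N_{k+1}=N_k^{\,j}$, so that $N_{K+1}>T$. For $1\le k\le K+1$, divide the indices $0\le b<N_{K+1}$ into consecutive *cells* of level $k$ and length $N_k$. The cells form a tree. For a cell $I$ of level at most $K$, define

$$R(I)=\sum_{b\in I}\rho_b,\qquad s(I)=\frac1{|I|}\sum_{b\in I}z_b,\qquad S(I)=\sum_{P\supsetneq I}s(P^-).$$

Here $P^-$ is the sibling immediately preceding the cell $P$, and the term is zero if there is none. Both $s(I)$ and $S(I)$ are SOS of bounded degree, with $s(I)\preceq1$ and $S(I)\preceq K$.

Put $\Lambda=1240\lambda/\kappa$, and use two gates, each centered at the mean of its argument:

- $q_I=G(S(I))$, with parameters $(\Lambda,K,1)$;
- $\gamma_I=G(s(I))$, with parameters $(4j\Lambda^2,1,j)$.

The centers are admissible for large $d$, by (7). Both gates have degree $O(d)$. Lemma 1 and R2 give

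$$(1+\Lambda S(I))^2q_I^2\preceq16,\qquad \gamma_I^2\preceq1,\qquad s(I)\gamma_I^2\preceq\Lambda^{-2}. \tag{8}$$

Let $I$ have level $k$. By (7) and Rio's inequality, for $p\ge2$,

$$\|s(I)-\mathbb Es(I)\|_p\le\frac{4p^{3/2}}{L\sqrt{N_k}},\qquad \|S(I)-\mathbb ES(I)\|_p\le\frac{4Kp^{3/2}}{L\sqrt{N_{k+1}}}.$$

Take $p=8j$ in the first bound and $p=8$ in the second. Since $L\ge d^8$, Lemma 1 shows that, for $d\ge d_0(\kappa)$, both $\|1-\gamma_I\|_4$ and $\|1-q_I\|_4$ are at most $1/N_{k+1}$. Define

$$\Phi(I)=R(I)\gamma_I^2q_I^2.$$

Hölder's inequality gives $\|R(I)-\Phi(I)\|_2\le4\eta N_k/N_{k+1}$. Hence, for any family of siblings,

$$\sum_I\|R(I)-\Phi(I)\|_2\le4\eta. \tag{9}$$

Call a cell *active* if it has a next sibling. Let $\mathcal C(I)$ be the family of maximal active cells strictly inside $I$. The payment for an active cell $I$ is

$$\Phi(I)-\sum_{I'\in\mathcal C(I)}\Phi(I'),$$

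made in equal installments during its next sibling. Let $v_b'$ be the total paid at index $b$. It depends only on earlier indices.

The family $\mathcal C(I)$ consists of all children of $I$ but the last, all children of that last child but the last, and so on down to level one. Exactly $m$ indices of $I$ remain uncovered. By (9), every payment therefore has $L^2$ norm at most $(m+4K)\eta$. Moreover, the payments for an active cell $I$ and for all active cells inside it sum to $\Phi(I)$.

The range $[0,b)$ is the disjoint union of fewer than $m$ single indices and the earlier siblings of the cells containing $b$. All payments for these siblings and their descendants have been completed, except for at most one on each level. No other payment has begun. Thus

$$\Big\|\sum_{i<b}(\rho_i-v_i')\Big\|_2+\|v_b'\|_2\le(2K+1)(m+4K)\eta. \tag{10}$$

Set $v_t=v_t^{(1)}+2\lambda v'_{\lfloor t/L\rfloor}$. By (6), (7), (10) and $K^2\le\sqrt L$,

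$$\Big\|\sum_{i<t}(r_i-v_i)\Big\|_2\le C\lambda^2\sigma+C\lambda LK^2m\eta\le C\lambda^2\sigma m.$$

This is the norm bound in Proposition 1.

### D. Certifying the Input Bound

Up to $d^2$ levels pay simultaneously. We bound their total by a telescoping integral.

Fix $b$. Let $I_k$ be the sibling immediately preceding the level-$k$ cell that contains $b$. Put $s_k=s(I_k)$, or $s_k=0$ if there is no such sibling, and let $S_k=s_{k+1}+\dots+s_K$. Then

$$v_b'=\sum_k\frac1{N_k}\Big(\Phi(I_k)-\sum_{I\in\mathcal C(I_k)}\Phi(I)\Big), \tag{11}$$

where the outer sum runs over the levels for which $I_k$ exists.

Let $I$ be $I_k$ or a member of $\mathcal C(I_k)$, and put $\omega=s(I)\gamma_I^2$. Both $\omega$ and $S(I)-S_k$ are SOS, and $\pm\Phi(I)\preceq|I|\,\omega q_I^2$ by (7). Fix $\tau\in[0,1]$ and put $y=S_k+\tau s_k$, so that $0\preceq y\preceq K$. With $\Pi$ taken for the parameters $(\Lambda,K)$,

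$$\begin{aligned}
\omega q_I^2&\preceq2\,\Pi(y)^2(1+\Lambda y)^2\,\omega q_I^2\\
&\preceq2\,\Pi(y)^2(1+\Lambda s_k)^2\,\omega\,(1+\Lambda S(I))^2q_I^2\\
&\preceq32\,\Pi(y)^2(1+\Lambda s_k)^2\,\omega\\
&\preceq32\,\Pi(y)^2\big(s(I)+3s_k\big).
\end{aligned}$$

The first line uses Lemma 1 and R2. The second holds because both $1+\Lambda y$ and $(1+\Lambda s_k)(1+\Lambda S(I))-(1+\Lambda y)$ are SOS. The third uses (8). For the fourth, (8) gives

$$\omega+(2\Lambda s_k+\Lambda^2s_k^2)\,\omega\preceq s(I)+2s_k/\Lambda+s_k^2\preceq s(I)+3s_k.$$

The cells of $\mathcal C(I_k)$ are disjoint, so $\sum|I|\le N_k$ and $\sum|I|s(I)\preceq N_ks_k$. Substituting into (11) yields

$$\pm v_b'\preceq256\sum_{k=1}^Ks_k\,\Pi(S_k+\tau s_k)^2 .$$

We may integrate over $\tau\in[0,1]$, because Gauss quadrature expresses the integral as a finite convex combination. The integrals telescope, and R2 gives

$$\pm v_b'\preceq256\int_0^{S_0}\Pi(y)^2dy\preceq256\int_0^K\Pi(y)^2dy\le\frac{310}\Lambda=\frac\kappa{4\lambda}.$$

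Together with (5), this proves $\pm v_t\preceq\kappa$ and completes the proof of Proposition 1. ∎

### E. General Systems

**Corollary 1:** Let $\xi_k$ be independent centered random vectors, polynomial in $w_0,\dots,w_k$. Suppose that $\|\xi_k\|_{12}\le\sigma$ and that $b\pm(\xi_k)_i\in Q_{D_0}$ for some $b\ge1$. Let $0<\kappa\le1$, and let $d$ be sufficiently large in terms of $A,B$ and $b/\kappa$. There is a nonanticipative policy $v$ of degree $O(d)$, with $\pm(v_k)_i\preceq\kappa$, for which the solution of $x_{k+1}=Ax_k+Bv_k+\xi_k$, $x_0=0$, satisfies

$$\|x_k\|_2+\|v_k\|_2\le C(b/\kappa)^2\sigma T^\alpha\qquad(k<T).$$

The constant $C$ depends only on $(A,B)$.

*Proof:* After a change of coordinates, $A=\operatorname{diag}(A_s,A_o)$, with $A_s$ Schur stable and $A_o$ orthogonal. If $A_o$ is absent, take $v=0$. Otherwise put $\zeta_i=A_o^{-in}x^o_{in}$, where $x^o$ is the orthogonal component of the state. Then

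$$\zeta_{i+1}=\zeta_i+r_i-\hat v_i,$$

where $r_i$ is linear in $\xi_{in},\dots,\xi_{in+n-1}$ with bounded coefficients. By controllability, any $\hat v_i$ is produced by inputs $v_{in},\dots,v_{in+n-1}$ that are linear in $\hat v_i$ with bounded coefficients.

For a large constant $C_1$, apply Proposition 1 to each coordinate of $r_i/(C_1b)$, with input bound $\kappa/(C_1^2b)$. This gives the certificates and the required bound on $\|\zeta_i\|_2$. The same bound follows for $\hat v_i=r_i+\zeta_i-\zeta_{i+1}$, and hence for the inputs and the intermediate states. It holds for the stable component because the powers of $A_s$ are summable. ∎

To handle the stage costs, let $H$ bound the absolute values of the linear coefficients of $h$. For a polynomial vector $Y$ and a positive $\delta\ge\max_i\|Y_i\|_2$, put

$$\Xi_\delta(Y)=\frac H2\sum_i\big(\delta+Y_i^2/\delta\big). \tag{12}$$

Then $\mathbb E\,\Xi_\delta(Y)\le C\delta$. Subtracting from $\Xi_\delta(Y)$ the linear part of any piece of $h$, evaluated at $Y$, leaves an SOS polynomial.

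*Proof of Theorem 1(a):* Choose $\kappa_0\le1$ such that $\mathcal U$ contains the cube of radius $\kappa_0$. Apply Corollary 1 with $\xi_k=w_k$ and $\kappa=\kappa_0$. Its certificate hypothesis holds by Putinar's theorem. Each facet slack is a nonnegative combination of $1$ and the polynomials $\kappa_0\pm(v_k)_i$, so it is certified.

Take $\tilde h_k=h(0,0)+\Xi_\delta(x_k,v_k)$ with $\delta=CT^\alpha$. This is a feasible point of the SDP at a level $C_2d$, with value at most $CT^{1+\alpha}$. Replace $d$ by $\lfloor d/C_2\rfloor$ and use (2). ∎

Letting $d\to\infty$ in this construction also shows that $J^\star(T)\le CT$.

## IV. A Lower Bound for Polynomial and Other Decision Rules

A random variable has *order at most $d$* if it is a finite sum of bounded measurable functions, each depending on at most $d$ of the vectors $w_k$. Polynomials of degree $d$ have this property. So do the rules of [7] with depth $d$, and the rules of [6] have order one.

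Assume A4, and write $X_k=\ell^\top x_k$ and $a_k=-\ell^\top Bu_k$. Then

$$X_{k+1}=X_k+\ell^\top w_k-a_k.$$

Let $[a_-,a_+]$ be the range of $-\ell^\top Bu$ on $\mathcal U$, and put $\beta=a_+-a_-$. Choose $\Delta>0$ with $p=\mathbb P(\ell^\top w_0\ge a_++\Delta)>0$.

**Proposition 2:** Let $d\ge1$ and $K=\lfloor2\beta d^2/\Delta\rfloor+1$. For every feasible nonanticipative policy of order at most $d$, the average $\bar X=T^{-1}\sum_{k<T}\mathbb E|X_k|$ satisfies

$$1+\bar X\ge c\,T^{(12d)^{-K}}.$$

*Proof:* Put $f_i=p^{-1}\mathbf 1\{\ell^\top w_i\ge a_++\Delta\}$. For an interval of times $I$, let $f_I=\prod_{i\in I}f_i$ and

$$D_IY=\mathbb E[Y(f_I-1)].$$

This is the change in the mean of $Y$ when the system is conditioned to be overloaded throughout $I$.

*Step 1: One input has a limited total response.* For any family of disjoint intervals and any time $t$,

$$\sum_ID_Ia_t\le\beta d^2. \tag{13}$$

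To see this, consider $\theta\mapsto\mathbb E\big[a_t\prod_I(1-\theta+\theta f_I)\big]$. It is a polynomial of degree at most $d$, since each summand of $a_t$ involves at most $d$ of the intervals. For $\theta\in[0,1]$ the product is a probability density, so the polynomial takes values in $[a_-,a_+]$. Its derivative at zero is the left side of (13), and Markov's inequality applies.

*Step 2: Every time scale requires a response.* For $I=[t,t')$ write $Y_I=X_{t'}-X_t$. Divide an interval $P$ into consecutive intervals $I$ of a common length $N\ge2/p$, and suppose that $|P|=N^{12d}$. Nonanticipativity gives

$$\sum_{t\in P,\ t\text{ after }I}D_Ia_t=D_IY_I-D_IY_P.$$

During an overload throughout $I$ we have $Y_I\ge N\Delta$. Hence $D_IY_I\ge N\Delta-\mathbb EY_I$.

Next expand $f_I=\prod_{i\in I}(1+(f_i-1))$. Since $Y_P$ has order at most $d$, it is orthogonal to every product of more than $d$ distinct factors $f_i-1$. Therefore $D_IY_P=\mathbb E[Y_P\psi_I]$, where

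$$\psi_I=\sum_{J\subseteq I,\ 1\le|J|\le d}\ \prod_{i\in J}(f_i-1).$$

The $\psi_I$ are independent and centered, and $|\psi_I|\le(1+N/p)^d\le N^{2d}$. Thus $\|1+\sum_I\psi_I\|_4\le3|P|^{1/2}N^{2d}$. Also $|Y_P|\le C|P|$, so $\|Y_P\|_{4/3}\le C|P|^{1/4}(\mathbb E|Y_P|)^{3/4}$. Summing over $I$ and applying Hölder's inequality gives

$$\begin{aligned}
\sum_I\ \sum_{t\in P,\ t\text{ after }I}D_Ia_t
&\ge|P|\Delta-\mathbb E\Big[Y_P\Big(1+\sum_I\psi_I\Big)\Big]\\
&\ge|P|\Big(\Delta-CN^{-d}(\mathbb E|Y_P|)^{3/4}\Big).
\end{aligned} \tag{14}$$

*Step 3: The responses on different scales add.* Let $N_1=\lceil C_3(1+\bar X)\rceil$ for a large constant $C_3\ge2/p$, and let $N_{k+1}=N_k^{12d}$. Suppose that $N_{K+1}\le T/2$. Choose $o$ uniformly from $\{0,\dots,T-N_{K+1}-1\}$. Divide $[o,o+N_{K+1})$ into a tree of nested intervals of lengths $N_1,\dots,N_{K+1}$.

For each node $P$, the average of $\mathbb E|Y_P|$ over $o$ is at most $4\bar X$. By concavity, the average of the right side of (14) is at least $|P|\Delta/2$ when $C_3$ is large. Summing (14) over all internal nodes therefore gives, on average, at least $KN_{K+1}\Delta/2$.

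Now collect the same sum by the time $t$. The intervals paired with $t$ are the earlier siblings of the nodes containing $t$, and these are pairwise disjoint. By (13), the sum is at most $N_{K+1}\beta d^2$. This contradicts the choice of $K$.

Hence $N_1^{(12d)^K}>T/2$, which proves the proposition. ∎

*Proof of Theorems 1(b) and 2(b):* By A3 and (2), the cost of the policy is at least $cT(1+\bar X)$, whereas $J^\star(T)\le CT$. For $d\ge2$ we have $(12d)^{-K}\ge d^{-Cd^2}$. This proves Theorem 1(b).

If $2\le d\le c\,d_T$ with $c$ small and $T$ large, then $d^{Cd^2}\le(\log T)^{1/4}$. The ratio is then at least $c\exp((\log T)^{3/4})$. Smaller degrees are covered by monotonicity, and Theorem 2(b) follows. ∎

## V. From Bounded Cost to Near-Optimality

To obtain the factor $1+\varepsilon$, we repeat a good policy of fixed length. Corollary 1 then removes the small terminal errors that would otherwise accumulate.

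Let $g=\liminf_TJ^\star(T)/T$, which is positive and finite. A *cycle of length $M$* consists of nonanticipative polynomial inputs $\bar u_0,\dots,\bar u_{2M-1}$ that depend only on $w_0,\dots,w_{M-1}$. Its state $\bar x_k$ follows (1), with the disturbances set to zero from time $M$ on.

**Lemma 2:** Let $\varepsilon>0$ and $0<\kappa\le\kappa_0/2$. There are cycles of arbitrarily large length $M$ with the following properties.

1. On $\mathcal W^M$, the input $\bar u_k$ is in the interior of $\mathcal U$ for $k<M$, and $|\bar u_k|<2\kappa$ for $k\ge M$.
2. $\sum_{k<M}\mathbb Eh(\bar x_k,\bar u_k)\le(g+\varepsilon)M$ and $\sum_{M\le k<2M}\mathbb E(|\bar x_k|+|\bar u_k|)\le\varepsilon M$.
3. $\|\bar x_{2M}\|_{12}\le M^{-3}$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2(a):* Fix $\varepsilon\in(0,1/2)$, put $\kappa=\varepsilon\kappa_0/8$, and take a cycle from Lemma 2. Its length $M$ is large but independent of $T$. Let $d=\lceil3d_T\rceil$, so that $T^\alpha\le e$ for large $T$.

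Start a copy of the cycle at every multiple of $M$, each driven by its own $M$ disturbances. Let $(x^c_k,u^c_k)$ be the sum of the copies in progress, of which there are at most two. Then

$$x^c_{k+1}=Ax^c_k+Bu^c_k+w_k-\xi_k,$$

where $\xi_k$ is the terminal state of the copy ending at time $k+1$, or zero if there is none. The $\xi_k$ are independent and satisfy $\|\xi_k\|_{12}\le M^{-3}$. They are bounded by $CM$, and Putinar's theorem certifies such a bound in a degree independent of $T$.

We add two auxiliary trajectories.

- Obtain $(x',v')$ by applying Corollary 1 to $w_k$, with input bound $\kappa_0/2$. Its $L^2$ norm is bounded independently of $\varepsilon$ and $T$.
- Obtain $(x'',v'')$, driven by $\xi_k$, by applying Corollary 1 to $\xi_k-\mathbb E\xi_k$ with input bound $\kappa$, and cancelling each $\mathbb E\xi_k$ in $n$ periods by deterministic inputs of size $O(M^{-3})$. For large $M$, we have $\pm(v''_k)_i\preceq2\kappa$, and the $L^2$ norm is at most $C\kappa^{-2}M^{-1}\le\varepsilon$.

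Then

$$(x,u)=(1-\varepsilon)(x^c+x'',\,u^c+v'')+\varepsilon(x',v')$$

solves (1). The newer copy of the cycle contributes an input in $(1-\varepsilon)\mathcal U$. All other contributions together are bounded in each coordinate by $2\kappa+2\kappa+\varepsilon\kappa_0/2=\varepsilon\kappa_0$. These bounds are certified by Corollary 1 and, for the cycles, by property 1 and Putinar's theorem. Hence $u_k\in\mathcal U$ is certified in degree $O(d)$.

Write $(x_k,u_k)=Z_k+Y_k$ with $Z_k=(1-\varepsilon)(x_k^c,u_k^c)$, so that $\|Y_k\|_2\le C\varepsilon$. Up to a shift in time, $Z_k$ is one of at most $2M$ fixed polynomial maps. The Stone–Weierstrass and Putinar theorems give polynomials $P_k$ with

$$h(Z_k)<P_k<h(Z_k)+\varepsilon$$

on the uncertainty set, whose domination of each affine piece is certified in a degree independent of $T$. Take $\tilde h_k=P_k+\Xi_{C\varepsilon}(Y_k)$.

By convexity, $h(Z_k)\le(1-\varepsilon)h(x_k^c,u_k^c)+\varepsilon h(0,0)$. Property 2 and the Lipschitz continuity of $h$ now give

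$$\sum_{k<T}\mathbb E\tilde h_k\le(g+C\varepsilon)(T+M),$$

with $C$ independent of $\varepsilon$. For large $T$ we also have $J^\star(T)\ge(g-\varepsilon)T$. All degrees are at most $C_\varepsilon d_T$, so rescaling $\varepsilon$ completes the proof. ∎

## VI. Conclusion

Under A1–A4, the expected-cost hierarchy has a degree threshold of order $\sqrt{\log\log T/\log\log\log T}$. Below a small multiple of this degree, every polynomial policy loses an unbounded factor. Above a large multiple, the SDP is near-optimal. The SOS certificates and the polynomial bounds on the stage costs thus change the required degree by at most a constant factor.

The results are asymptotic, and we have not tracked the dependence of $C_\varepsilon$ on $\varepsilon$ or on the dimension. Hard state constraints and nontrivial Jordan blocks on the unit circle are not covered. It would also be useful to know the exact growth exponents for quadratic and cubic policies.

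## Appendix

### A. Proof of Lemma 1

Let $\mathsf T_i$ be the Chebyshev polynomial of degree $i=\lceil3\sqrt{\Lambda K}\rceil$, and define $\Pi$ by

$$1-(1+\Lambda y)\Pi(y)=\frac{\mathsf T_i(1-2y/K)}{\mathsf T_i(1+2/(\Lambda K))}.$$

The right side equals one at $y=-1/\Lambda$, so $\Pi$ is a polynomial. Since $\mathsf T_i(1+x)\ge1+i^2x$ for $x\ge0$, the denominator exceeds $10$. This proves the bounds on $\Pi$.

Next, $\Pi(\bar y)\ge0.6$, so $0\le\Pi(y)/\Pi(\bar y)\le2/(1+\Lambda y)$ on $[0,K]$. The bounds on $G$ follow, using $(1-x)^{2j}\ge1-2jx$. By Markov's inequality, $\Pi/\Pi(\bar y)$ has Lipschitz constant at most $2i^2/K\le32\Lambda$. This gives the bound on $1-G$. ∎

### B. Proof of Lemma 2

Constants in this proof may depend on $\kappa$.

*Clearing a vector.* In the absence of disturbances, any state $z$ can be driven to zero in $O(1+|z|)$ periods by inputs of size at most $\kappa$. To do so, split $z$ into $\lceil C|z|/\kappa\rceil$ equal pieces and cancel one piece every $n$ periods. The sum of the norms of the states and inputs along the way is $O(1+|z|^2)$.

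*Stopping a good policy.* Let $N\to\infty$ along a sequence of horizons that admit policies of cost $(g+o(1))N$. Their states satisfy $\sum_{k<N}\mathbb E|x_k|=O(N)$. By averaging, choose a power of two $R\in[N^{0.8},N^{0.85}]$ and a time $M\in[N-N^{0.9},N)$ such that

$$\sum_{k<N}\mathbb E\big[|x_k|\,\mathbf 1\{R/2\le|x_k|\le R\}\big]=O(N/\log N),\qquad \mathbb E|x_M|=O(N^{0.1}).$$

Let $\tau$ be the smaller of $M$ and the first time at which $|x_k|>R$, and let $\mathcal E=\{|x_\tau|>R\}$. Since $|x_{k+1}|\le|x_k|+C$, a path in $\mathcal E$ spends $\Omega(R)$ periods with $R/2\le|x_k|\le R$. Consequently,

$$\mathbb P(\mathcal E)=o(N/R^2)=o(N^{-0.6}),\qquad \mathbb E|x_\tau|^2\le(R+C)^2\,\mathbb P(\mathcal E)+R\,\mathbb E|x_M|=o(N).$$

*A cycle with measurable inputs.* Follow the given policy before time $\tau$, and start clearing $x_\tau$ at time $\tau$. The later disturbances accumulate to

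$$z=\sum_{\tau\le i<M}A^{M-1-i}w_i,$$

which vanishes outside $\mathcal E$. If $|z|\le N^{0.9}$, also clear $z$, starting at time $M$. For large $N$, both operations finish before time $2M$, and their combined input is at most $2\kappa$.

Conditionally on the history at $\tau$, the state generated by these later disturbances has second moment $O(N)$ at every time. Thus

$$\mathbb E\sum_{\tau\le k<2M}(|\bar x_k|+|\bar u_k|)\le O\big(1+\mathbb E|x_\tau|^2\big)+O(N^{3/2})\,\mathbb P(\mathcal E)=o(N).$$

Also $\mathbb E(M-\tau)=o(N)$. Since $h$ is Lipschitz and is nonnegative for feasible inputs, property 2 holds strictly for large $N$.

Finally, $|\bar x_{2M}|\le|z|\,\mathbf 1\{|z|>N^{0.9}\}$ and $|z|=O(N)$. Hoeffding's inequality bounds $\mathbb P(|z|>N^{0.9})$ by $Ce^{-cN^{0.8}}$, so property 3 also holds strictly.

*Polynomial approximation.* Fix such an $N$. Each input is a measurable function with values in $\mathcal U$ or in the cube of radius $2\kappa$. Approximate it in $L^{12}$ by a continuous function of the same disturbances, project onto the relevant set, and shrink slightly toward zero. Then approximate uniformly by a polynomial, which gives property 1. The states depend linearly on the inputs, so sufficiently close approximations preserve properties 2 and 3. ∎
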